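# A Short Proof of the Orponen–Mannila Completeness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orponen and Mannila showed that weighted satisfiability, the traveling salesperson problem, and zero-one programming, all with nonnegative weights, are strictly complete for the class of *NP* minimization problems. We give a short, self-contained proof. It covers every quality measure that is monotone in cost across instances with equal optimum, including the relative and absolute errors. The new step is a direct passage from formulas to undirected graphs, in which a variable is an even cycle and a false clause is a subtour. Its correctness follows from counting degrees. We also show that the conditions on the measure and the weights cannot simply be dropped from the theorem, unless $P = NP$.

## 1 Introduction

An ordinary reduction between two *NP*-complete problems says little about their approximate solutions. A *strict* reduction does more: it converts each solution of the target instance into a solution of the original instance whose error is no larger. Orponen and Mannila [11] proved that every *NP* minimization problem reduces strictly to weighted satisfiability (WSAT), to the traveling salesperson problem (TSP), and to zero-one programming (ZOP).

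The result on WSAT is a weighted form of Cook's theorem [4], anticipated in [3, 14], and the result on ZOP follows easily from it. The substantial case is the TSP. The proof in [11] adapts a construction of Papadimitriou and Steiglitz [13] with three kinds of gadgets. It takes over from [13] the analysis of how a tour can traverse the clause and exclusive-or gadgets, and it must reopen the latter to place the weights.

The simplest alternative we know is to put weights on the textbook reduction from satisfiability to directed Hamiltonicity [16], which Fiorini et al. [6] use for a similar purpose. On that route one must exclude tours that enter a clause vertex from one variable's chain and leave it for another. One must then remove the directions by a second reduction [8].

The proof given here needs none of these steps. We build one undirected graph from cycles, paths of length two, and a clique. The requirement that a tour have degree two everywhere already makes it choose a truth assignment. The chosen edges close up into a short cycle exactly when a clause is false. Otherwise they form disjoint paths, which the clique joins into a tour.

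The ingredients have precedents. Representing a clause by a cycle that some true literal must break is an idea found in Papadimitriou's work on serializability [12]. The closest use of it that we know is by Liu, Bang-Jensen, Yan and Zhou [10], who break clause cycles with a perfect matching in a problem on decomposing digraphs. False clauses also cut off subtours in reductions for grid graphs [5]. Forcing edges by vertices of degree two and joining paths through a clique are folklore, and charging heavily for non-edges goes back to [15]. Our contribution is the combination of these devices in Theorem 3.3. The treatment of WSAT and ZOP is standard, and is included so that the proof is complete.

Section 2 fixes the definitions and Section 3 contains the proof. Section 4, on which the proof does not depend, examines two points where the wording of [11] differs from what its proofs use.

## 2 Minimization problems, measures, and reductions

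We use the framework of [11]. In an *NP minimization problem* $\Pi$, each instance $x$ has a set $S(x)$ of feasible solutions. These are binary strings of length at most $p(|x|)$, for a fixed polynomial $p$. A solution $s$ determines its instance and has a nonnegative integer cost $c(s)$. In polynomial time one can recognize instances, decide whether $s \in S(x)$, compute $c(s)$, and find some solution $\mathrm{triv}(x) \in S(x)$. The least cost in $S(x)$ is denoted by $c^*(x)$.

A *quality measure* $\mu$ gives each solution a nonnegative value, which is zero for optimal solutions. It is *cost-respecting* if
$$c(s_1) \le c(s_2) \quad\text{implies}\quad \mu(s_1) \le \mu(s_2).$$
The proofs in [11] apply this implication to solutions of two different problems, the source and the target of a reduction. We do the same, but require it only when the instances of $s_1$ and $s_2$ have the same optimal cost. Examples are the absolute error $\mu_a(s) = c(s) - c^*(x)$ and the relative error $\mu_r(s) = \mu_a(s)/\max\{c^*(x), 1\}$.

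A *reduction* from $\Pi$ to $\Pi'$ is a pair $(f,g)$ of polynomial time computable functions. The function $f$ maps instances of $\Pi$ to instances of $\Pi'$. For each solution $t$ of $f(x)$, the value $g(x,t)$ is a solution of $x$, and it is optimal if $t$ is. The reduction is *strict* w.r.t. $\mu$ if always $\mu(g(x,t)) \le \mu(t)$. An *NP* minimization problem is *strictly complete* if every *NP* minimization problem has a strict reduction to it.

**Proposition 2.1** *Let $f$ map instances of $\Pi$ to instances of $\Pi'$, and let $g(x,\cdot)$ map solutions of $f(x)$ to solutions of $x$, both in polynomial time. Suppose that for every $x$,*

(A) *$c(g(x,t)) \le c(t)$ for every solution $t$ of $f(x)$, and*

(B) *some solution of $f(x)$ has cost $c^*(x)$.*

*Then $(f,g)$ is a strict reduction w.r.t. every cost-respecting measure.*

*Proof.* By (A), no solution of $f(x)$ costs less than $c^*(x)$. So by (B) the two instances have the same optimal cost. Now (A) shows both that $g$ preserves optimality and that $\mu(g(x,t)) \le \mu(t)$. □

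## 3 Strictly complete problems

The problems below are clearly *NP* minimization problems, so we need only construct the reductions. Fix an *NP* minimization problem $\Pi$ and an instance $x$. Truth values are written 0 and 1. If the variables $v$ of a formula have weights $w(v)$, the weight of an assignment $t$ is $w(t) = \sum_v w(v)t(v)$.

**Lemma 3.1** *From $x$ one can construct in polynomial time a 3-cnf formula $F$, with nonnegative integer weights $w$ on its variables, such that:*

(i) *each satisfying assignment $t$ yields, in polynomial time, a solution $s(t) \in S(x)$ of cost $w(t)$;*

(ii) *some satisfying assignment has weight $c^*(x)$;*

(iii) *the sum $W$ of all the weights is at least $c(\mathrm{triv}(x))$.*

*Proof.* Let $y$ range over the strings of length $p(|x|)+1$. If $y = s10\cdots0$ with $s \in S(x)$, put $s_y = s$. Otherwise put $s_y = \mathrm{triv}(x)$. Then $s_y$ ranges over exactly $S(x)$, and $c(s_y)$ is computable from $x$ and $y$ in polynomial time.

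We can therefore build, in polynomial time, a circuit of NAND gates with input $y$ whose output gates $z_0, \dots, z_k$ give the binary digits of $c(s_y)$. This is the usual simulation [9, 16]. Tabulate the configurations of a one-tape machine that computes the value, recording the state in the scanned cell. Each entry is a fixed function of three entries in the preceding row, so one copy of a fixed circuit per entry suffices. The first row holds $x$ and $y$, and the digits are read from the last row.

Following Tseitin [17], take a variable for each input and each gate, and express each gate $z = \neg(u \wedge v)$ by the clauses
$$(u \vee z), \qquad (v \vee z), \qquad (\neg u \vee \neg v \vee \neg z).$$
(To have exactly three literals per clause, replace each two-literal clause $K$ by $K \vee q$ and $K \vee \neg q$, with $q$ a new variable.) Give $z_i$ weight $2^i$ and all other variables weight 0.

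Every $y$ extends to a satisfying assignment, and every satisfying assignment $t$ that extends $y$ has weight $c(s_y)$. Taking $s(t) = s_y$ gives (i). Since the cost of every solution occurs as the weight of an assignment, (ii) and (iii) hold as well. □

**Theorem 3.2** *The following problem, and its restriction* W3SAT *to 3-cnf formulas, are strictly complete w.r.t. every cost-respecting measure.*

**Weighted Satisfiability (WSAT)**

**Instance:** *A Boolean formula whose variables have nonnegative integer weights.*

**Objective:** *Minimize $w(t)$, where $t$ ranges over the satisfying assignments and the all-ones assignment.*

*Proof.* Let $f(x) = \langle F, w \rangle$. If $t$ satisfies $F$, put $g(x,t) = s(t)$. Otherwise $t$ is the all-ones assignment, of weight $W$, and we put $g(x,t) = \mathrm{triv}(x)$. Parts (i) and (iii) of Lemma 3.1 give (A), and part (ii) gives (B). □

**Theorem 3.3** *The following problem is strictly complete w.r.t. every cost-respecting measure.*

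**Traveling Salesperson (TSP)**

**Instance:** *A complete undirected graph whose edges have nonnegative integer lengths.*

**Objective:** *Minimize the total length of a tour (a Hamiltonian circuit).*

*Proof.* Take $F$, $w$, $W$ from Lemma 3.1, and number the occurrences of literals in $F$ as $0, \dots, L-1$. To *link* two vertices means to join them by a path of length two through a new vertex. We build a graph $G$ in three steps.

1. *Rings.* For each variable $v$ take a cycle $v_0 v_1 \cdots v_{4L-1}$, called its ring, and label the edge $v_i v_{i+1}$ with $i \bmod 2$. If occurrence $j$ is the literal $v$, mark the edge $v_{4j}v_{4j+1}$. If it is $\neg v$, mark $v_{4j+1}v_{4j+2}$. Thus the label of a marked edge is the value that makes its literal false.

2. *Clause cycles.* For each clause, with marked edges $a_1b_1$, $a_2b_2$, $a_3b_3$, link $b_1$ to $a_2$, $b_2$ to $a_3$, and $b_3$ to $a_1$. These edges and links form the cycle of the clause.

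3. *Ports.* Link each ring vertex that is on no marked edge to a new vertex of its own, called a port. Make all the ports pairwise adjacent.

For example, if the first clause is $p \vee \neg q \vee r$, its cycle is
$$p_0 \overset{0}{\text{ --- }} p_1 \;\sim\; q_5 \overset{1}{\text{ --- }} q_6 \;\sim\; r_8 \overset{0}{\text{ --- }} r_9 \;\sim\; p_0,$$
where $\sim$ denotes a link.

The vertices $v_{4j+3}$ separate the marked edges on each ring. Hence the clause cycles are disjoint, and $G$ has no further edges among their vertices. Also, every ring vertex meets just two ring edges and one link.

For an assignment $t$, let $H_t$ be the spanning subgraph consisting of all the links and, on the ring of each variable $v$, the edges labeled $t(v)$. By the choice of the marked edges,

$$H_t \text{ contains the cycle of a clause if and only if } t \text{ falsifies that clause.} \tag{$*$}$$

*Every tour of $G$ consists of some $H_t$, with $t$ satisfying $F$, and edges between ports.* A tour contains every link, since the middle vertex of a link has degree two. It therefore uses exactly one ring edge at each ring vertex. So it takes alternate edges of each ring, and apart from edges between ports it equals $H_t$ for some $t$. A clause cycle misses the ports, so it cannot be part of a tour. By $(*)$, $t$ satisfies $F$.

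*If $t$ satisfies $F$, then $H_t$ extends to a tour of $G$ by edges between ports.* In $H_t$ the ports have degree one and all other vertices have degree two. So each component is a cycle or a path between two ports. Every vertex outside the clause cycles lies on a link to a port, and hence in a path component. Thus only a clause cycle could be a cycle of $H_t$, and $(*)$ excludes this. The components are therefore all paths. Since the ports are pairwise adjacent, we can join these paths end to end into a tour.

Now let $f(x)$ be the complete graph on the vertices of $G$, with lengths
$$d(e) = \begin{cases} w(v), & \text{if } e = v_1v_2 \text{ for a variable } v; \\ 0, & \text{if } e \text{ is any other edge of } G; \\ W, & \text{if } e \text{ is not an edge of } G. \end{cases}$$
The edge $v_1v_2$ has label 1, so a tour of $G$ that contains $H_t$ has length $w(t)$. Let $g$ map such a tour to $s(t)$. Every other tour has length at least $W$, and $g$ maps it to $\mathrm{triv}(x)$. Both functions are computable in polynomial time. Parts (i) and (iii) of Lemma 3.1 give (A). The assignment in part (ii) extends to a tour of length $c^*(x)$, which gives (B). □

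**Theorem 3.4** *The following problem is strictly complete w.r.t. every cost-respecting measure.*

**Zero-One Programming (ZOP)**

**Instance:** *An integer matrix $A$, an integer vector $b$, and a nonnegative integer vector $w$.*

**Objective:** *Minimize $w^T t$, where $t$ ranges over the zero-one solutions of $At \ge b$ and the all-ones vector.*

*Proof.* Write $1 - v$ for $\neg v$, and require the literals of each clause of $F$ to sum to at least 1. This program has the same feasible solutions and costs as $\langle F, w \rangle$, so the reduction of Theorem 3.2 applies. □

## 4 Other measures and weights

Two conventions above follow the proofs of [11] rather than its wording. In both cases the other reading would make the theorem false, unless $P = NP$. We show this using the problem $\Pi_0$ whose instances are Boolean formulas and whose solutions are all assignments, with cost 0 if satisfying and 1 otherwise.

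The first point concerns the normalized error
$$\mu_n(s) = \frac{c(s) - c^*(x)}{c^0(x) - c^*(x)},$$
where $c^0(x)$ is the largest cost in $S(x)$ and $0/0 = 0$. It is listed as cost-respecting in [11]. It is monotone in cost within one instance, but not across instances as the proofs require. For results of the same kind as the positive part below, see [2].

**Proposition 4.1** *W.r.t. $\mu_n$, the problems* WSAT, W3SAT *and* ZOP *are strictly complete, but the* TSP *is not, unless $P = NP$.*

*Proof.* Let $B = c(\mathrm{triv}(x))$, and let $k$ be largest with $2^k - 1 \le B$. In Lemma 3.1, replace $s_y$ by $\mathrm{triv}(x)$ whenever its cost exceeds $B$, and use the output weights $1, 2, \dots, 2^{k-1}$ and $r = B - 2^k + 1 < 2^k$. The circuit writes a cost $a < 2^k$ in binary. For a larger cost it sets the last output to 1 and writes $a - r$ in binary. The lemma still holds, now with $W = B \le c^0(x)$. So in Theorems 3.2 and 3.4, passing from $t$ to $g(x,t)$ neither increases the numerator of $\mu_n$ nor decreases its denominator.

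For the TSP, a tour with $\mu_n \le 1/4$ can be found in polynomial time [1], improving an earlier constant of [7]. For a satisfiable instance of $\Pi_0$, every nonsatisfying assignment has $\mu_n = 1$. A strict reduction from $\Pi_0$ would thus turn that tour into a satisfying assignment whenever one exists. □

The second point is that the definition of ZOP in [11] calls the cost vector positive, although the reduction and the example given there use zero entries.

**Proposition 4.2** *With strictly positive weights,* ZOP *is strictly complete w.r.t. $\mu_a$ and $\mu_r$. It is not strictly complete w.r.t. every cost-respecting measure, unless $P = NP$.*

*Proof.* Apply Theorem 3.4 to $\Pi$ with its costs squared. If the program has $n$ variables, replace each weight $w(v)$ by $2n\,w(v) + 1$. Let $a = c^*(x)$ and $b = c(g(x,t))$. The new optimum $a'$ and the new cost $b'$ of $t$ satisfy
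$$2na^2 \le a' \le 2na^2 + n, \qquad b' \ge 2nb^2.$$
If $b = a$ there is nothing to prove. If $b > a$, then $b' - a' \ge n(b-a)$. This shows that optimality is preserved and settles $\mu_a$. It also settles $\mu_r$ when $a = 0$, since then $a' \le n$. When $a \ge 1$ we have $a' \le 2nab$, and so $b'/a' \ge b/a$.

For the second claim, let $\mu(s) = c(s)$ if the optimal cost is 0, and $\mu(s) = 0$ otherwise. This measure is cost-respecting. With positive weights it is easy to find a solution with $\mu = 0$: take the zero vector if it is feasible, and the all-ones vector if not. A strict reduction from $\Pi_0$ would again produce satisfying assignments. □

## 5 Concluding remarks

A tour is a spanning subgraph that has degree two everywhere and contains no shorter cycle. In Theorem 3.3 the first condition selects an assignment and the second checks the clauses. The clique removes any need to prescribe the order in which the tour visits the parts of the graph.

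The construction works in the same way for nonempty clauses of any length. With the weights omitted, it is a direct reduction from cnf satisfiability to the undirected Hamiltonian circuit problem.
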